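\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Seed}{\mathcal{S}}
\newcommand{\Comp}{\textsc{Comp}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PneNP}{$\mathsf{P}\ne\mathsf{NP}$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\begin{document}

\title{Counting the hard completion problems for sign mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every family of forbidden sign patterns on $r+1$ elements defines a completion problem for partial sign mappings of rank~$r$. Bergold, Scheucher and Schr\"oder used SAT solvers to prove thousands of these problems \NP-complete. We determine how far such a list can be extended: if \PneNP, the proportion of families with an \NP-complete problem is
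\[
\tfrac34-\Theta\Bigl(r^2\,2^{-\binom{r+2}{2}}\Bigr)\qquad\text{as } r\to\infty .
\]
The lower bound is unconditional. We also prove a hitting time theorem. If only the all-plus pattern is allowed at first and the others are allowed in random order, then with probability $1-O(1/r)$ a single step turns the problem from trivial to \NP-complete, and it stays \NP-complete as long as any pattern is forbidden. Finally, for every even $r\ge12$ we construct a family that has clause and propagator gadgets although its completion problem is solvable in polynomial time.
\end{abstract}

\section{Introduction}

Many objects in discrete geometry are stored as a list of signs, one for each $r$-subset of an ordered ground set, subject to a local rule that forbids certain patterns. Whether an incomplete list can be filled in is easy to decide for permutations, but \NP-complete for cyclic orders~\cite{GM77} and for CC-systems~\cite{Knu92}.

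Bergold, Scheucher and Schr\"oder~\cite{BSS24} began a systematic study of this completion problem for rules on $r+1$ elements. With a computer search for gadgets they proved \NP-completeness for $41$ families of forbidden patterns in rank~$3$ and for $2328$ families in rank~$4$. They also obtained one such family in every even rank $r\ge4$. Their gadgets are assembled by a combination lemma, which gives the sign $+$ to all unused tuples, and they name the search for such lemmas as the remaining challenge. The proof of their lemma needs every pattern with at most one minus sign to be allowed.\footnote{For $r\ge4$ this does not follow from the hypothesis stated in \cite[Lemma~4.1]{BSS24}, but it holds for all families in the theorems of that paper. We do not use the lemma.} Even with the two signs exchanged, it therefore reaches at most a proportion $2^{-r-1}$ of the $2^{2^{r+1}}$ families of rank~$r$. In this article we ask how many hard families there are altogether.

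\subparagraph{Results}
A quarter of all families forbid both constant patterns, and their completion problems are trivial by Ramsey's theorem. We show that almost all other families are hard as $r\to\infty$. Assuming \PneNP, we determine the number of exceptions up to a constant factor (Theorem~\ref{thm:count}).

The answer is governed by the $\binom{r+2}{2}$ patterns whose minus signs form an interval. Suppose that the all-plus pattern is allowed. If no interval is allowed, the problem is trivial. One typical interval already makes it hard, and this leads to the hitting time theorem (Theorem~\ref{thm:hitting}). Short intervals behave differently. If the only allowed intervals are two non-adjacent single positions, the problem is polynomial, whichever other patterns are allowed (Theorem~\ref{thm:easy}). Three short intervals that lie far apart typically make it hard. This step from two to three is the source of the factor~$r^2$.

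The polynomial case also marks a limit of gadget search. For even $r\ge12$ it contains a family with all three types of gadgets that are constructed for even ranks in~\cite{BSS24} (Theorem~\ref{thm:gadgets}).

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:thms} states the theorems. The hardness proofs are in Sections~\ref{sec:long}--\ref{sec:hitting} and the algorithm is in Section~\ref{sec:easy}. None of the four theorems relies on a computer search.

\subparagraph{Related work}
{\L}uczak and Ne\v{s}et\v{r}il~\cite{LN06} proved that almost all finite templates have an \NP-complete constraint satisfaction problem, and Kazda~\cite{Kaz12} proved the analogue for extending partial homomorphisms. There the instance decides where the constraints are placed. In a completion problem every $(r+1)$-subset is constrained, so these results do not apply, and the limit is different. For the related problem of ordering a graph without forbidden ordered subgraphs, Kun and Ne\v{s}et\v{r}il~\cite{KN25} showed that every problem in \NP{} occurs up to polynomial equivalence.

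Han\v{c}l and Klazar~\cite{HK20} studied the growth of hereditary classes of ordered hypergraphs. They use tuples made of a fixed prefix, a sliding run and a fixed suffix, and Ramsey arguments close to our Lemma~\ref{lem:gap}. Laying out a formula in a grid of variables and clauses, as we do in Section~\ref{sec:short}, is a standard device.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $m=r+1$ and $N=\binom{r+2}{2}$. We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. A \emph{sign mapping of rank $r$} on a finite ordered set $E$ assigns $+$ or $-$ to every $r$-subset, or \emph{tuple}, of~$E$. A \emph{partial} sign mapping may leave tuples unset.

A \emph{packet} is an $m$-subset $P=\{p_1<\dots<p_m\}$ of~$E$. Its \emph{face at position $t$} is $P\setminus\{p_t\}$, and its \emph{pattern} is the set of positions whose faces are negative. Thus a pattern is a set $W\subseteq[m]$, and we say that it has the sign $-$ on $W$ and the sign $+$ elsewhere. Reading these signs from position $m$ down to position $1$ gives the word used in~\cite{BSS24}. The constant patterns are $\emptyset$ and~$[m]$. An \emph{interval} is a pattern $[a,b]$ with $1\le a\le b\le m$. There are $N$ intervals.

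A \emph{family of rank $r$} is a set $\F$ of patterns. Its members are \emph{forbidden} and all other patterns are \emph{allowed}. A sign mapping is \emph{$\F$-avoiding} if every packet has an allowed pattern.

\begin{problem}[$\F$-\Comp]
Given the table of a partial sign mapping of rank $r$, can the unset tuples be given signs so that the result is $\F$-avoiding?
\end{problem}

The family is fixed, so the problem lies in \NP. We call $\F$ \emph{hard} if $\F$-\Comp{} is \NP-complete, and \emph{easy} if it is solvable in polynomial time. Exchanging the two signs replaces every pattern by its complement and preserves the complexity. In reductions from 3SAT the sign $+$ stands for true, and every clause contains three distinct variables.

For an interval $K=[a+1,a+\ell]$ with $\ell\ge2$ and a set $D\subseteq[m]\setminus K$, we define the \emph{restriction}
\[
\F[D,K]=\{Z\subseteq[\ell] : D\cup(a+Z)\in\F\},
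\]
where $a+Z=\{a+z:z\in Z\}$. It is a family of rank $\ell-1$. For fixed $K$, different sets $D$ refer to disjoint sets of patterns.

\section{Hard and easy structures}
\label{sec:thms}

\begin{theorem}
\label{thm:count}
There is an absolute constant $c$ such that, for every $r\ge2$, among all families of rank~$r$
\begin{enumerate}
\item[(a)] the proportion of hard families is at least $\frac34-c\,r^2\,2^{-N}$, and
\item[(b)] the proportion of easy families is at least $\frac14+\binom r2 2^{-N}$.
\end{enumerate}
Hence, if \PneNP, the proportion of hard families is $\frac34-\Theta(r^2\,2^{-N})$.
\end{theorem}

A typical family allows about half of the patterns, but far fewer are needed for hardness. List the $2^m-1$ nonempty patterns in uniformly random order, and let $\F_i$ consist of all of them except the first~$i$. Let $T$ be the place of the first interval in the list. Allowing more patterns need not preserve hardness, and indeed the process starts and ends with a trivial problem.

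\begin{theorem}
\label{thm:hitting}
For $i<T$, the only $\F_i$-avoiding sign mapping on a sufficiently large ground set is the all-plus mapping, so $\F_i$ is easy. With probability $1-O(1/r)$, all families $\F_i$ with $T\le i\le 2^m-2$ are hard.
\end{theorem}

For example, fix $\lambda>0$, allow $\emptyset$, and allow every other pattern independently with probability $\lambda/r^2$. The probability that no interval is allowed tends to $e^{-\lambda/2}$. So, if \PneNP, the probability of hardness tends to $1-e^{-\lambda/2}$.

\begin{theorem}
\label{thm:easy}
Let $s,t\in[m]$ with $t\ge s+2$. If $\F$ contains all intervals other than $\{s\}$ and $\{t\}$, then $\F$ is easy.
\end{theorem}

Theorem~\ref{thm:count}(b) follows. The families that forbid $\emptyset$ and $[m]$ have proportion $\frac14$. By Ramsey's theorem they have no avoiding mappings on large ground sets, so they are easy. For each of the $\binom r2$ pairs $s,t$ in Theorem~\ref{thm:easy}, a proportion $2^{-N-1}$ of the families allow $\emptyset$ and exactly the intervals $\{s\}$ and $\{t\}$. These families forbid $[m]$, so exchanging the signs gives equally many new ones.

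As in~\cite{BSS24}, a \emph{gadget} for a Boolean formula is a partial sign mapping with one unset tuple for each variable, such that an assignment of these tuples extends to an $\F$-avoiding completion exactly if it satisfies the formula. Hardness of the two alternating patterns in even rank \cite[Theorem~3.3]{BSS24} is derived from the combination lemma and gadgets for the three formulas below. Unless $\mathsf{P}=\mathsf{NP}$, the gadgets alone do not imply hardness.

\begin{theorem}
\label{thm:gadgets}
Let $r\ge12$ be even, and let $\F$ consist of the two alternating patterns and all intervals other than $\{1\}$ and $\{m\}$. Then $\F$ is easy. Yet, with $X_i=[i,i+r-1]$, it has gadgets on $[r+1]$ for $X_1\vee X_2$ and for $\neg X_1\vee\neg X_2$, and a gadget on $[r+2]$ for $X_1\vee X_2\vee X_3$.
\end{theorem}

By the symmetry between the signs, Theorem~\ref{thm:count}(a) follows once we show that a uniformly random family satisfies
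\begin{equation}
\label{eq:goal}
\Pr[\,\emptyset\text{ is allowed and }\F\text{ is not hard}\,]=O(m^2\,2^{-N}).
\end{equation}
We may assume that $m$ is large. An interval is \emph{short} if it has at most $8$ elements and \emph{long} otherwise. Section~\ref{sec:long} treats the families that allow a long interval, and Section~\ref{sec:short} treats the rest.

\section{Proof of Theorem~\ref{thm:count} for families with a long interval}
\label{sec:long}

We start from one hard family of small rank. A random family has it as a restriction in many ways, and one allowed interval will suffice to transfer its hardness.

\subsection{A hard family with one pattern}

Let $\Seed$ be the family of rank $7$ whose only member is $[4,8]$. Having a single member will matter for the last steps of the process in Theorem~\ref{thm:hitting}.

\begin{lemma}
\label{lem:seed}
The family $\Seed$ is hard.
\end{lemma}

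\begin{proof}
The ground set consists of three parts $U<B<V$ with $|B|=5$. The elements of $U$ have the \emph{color} $+$ and those of $V$ have the color~$-$. For $x,y\in U\cup V$ we call the tuple $B\cup\{x,y\}$ the \emph{pair} $xy$. Some $3$-subsets $\Delta$ of $U\cup V$ will be declared \emph{triangles}. For a triangle $\Delta$ and $b\in B$, the tuple $(B\cup\Delta)\setminus\{b\}$ is negative if $b$ has position at least $4$ in $B\cup\Delta$. All remaining tuples other than pairs are positive.

If a packet is not of the form $B\cup\Delta$ for a triangle $\Delta$, then its negative faces omit elements of $U\cup V$, and it has none unless it contains at least four elements of~$B$. It therefore has at most four negative faces and is allowed. In $B\cup\Delta$ the elements of $U$ have positions at most $3$ and those of $V$ have positions at least~$6$. Say that the side $xy$ \emph{satisfies} the triangle $\{x,y,z\}$ if its sign differs from the color of~$z$. Then a completion is $\Seed$-avoiding exactly if every triangle is satisfied by one of its sides.

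Given a 3SAT formula, take a pair of two new elements of $U$ for each variable and a triangle of three new elements of $U$ for each clause. Assign the three sides of this triangle to the three literals. For each literal form a sequence $u_1,\dots,u_h$, with $h=8$ for a positive and $h=9$ for a negative literal, colored by the first $h$ signs of ${+}{+}{+}{-}{-}{-}{+}{+}{+}$. Here $\{u_1,u_2,u_3\}$ is the clause triangle, $u_2u_3$ is the side of the literal, $u_{h-1}u_h$ is the pair of the variable, and $u_4,\dots,u_{h-2}$ are new. Put $\Delta_i=\{u_i,u_{i+1},u_{i+2}\}$. For $2\le i\le h-2$, declare $\Delta_i$ a triangle and give the pair $u_iu_{i+2}$ the color of $u_{i+1}$ as its sign, so that it does not satisfy $\Delta_i$. All other pairs are unset.

Since $u_i$ and $u_{i+3}$ have opposite colors, the common side of $\Delta_i$ and $\Delta_{i+1}$ satisfies exactly one of these triangles. The pair $u_{h-1}u_h$ satisfies $\Delta_{h-2}$ exactly if the literal is true. If $u_2u_3$ satisfies the clause triangle in an avoiding completion, then by induction $u_{i+1}u_{i+2}$ satisfies $\Delta_i$ for all $i\le h-2$, and the literal is true. So the formula is satisfiable.

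Conversely, give the variable pairs the values of a satisfying assignment. For a true literal let $u_{i+1}u_{i+2}$ satisfy $\Delta_i$ for $1\le i\le h-2$. For a false literal let $u_iu_{i+1}$ satisfy $\Delta_i$ for $2\le i\le h-2$. Apart from the variable pairs, different literals set different pairs, and all triangles are satisfied.
\end{proof}

\subsection{Lifting to higher rank}

The next lemma takes the place of the combination lemma. Its point is that the at most three patterns it requires serve for all choices of $D$ at once.

\begin{lemma}[The Lifting Lemma]
\label{lem:lift}
Let $K=[a+1,a+\ell]$ and $D\subseteq[m]\setminus K$. Suppose that $\F$ allows
\begin{itemize}
\item the pattern $\emptyset$,
\item the interval $K\cup\{a\}$, if $D$ has an element to the left of $K$, and
\item the interval $K\cup\{a+\ell+1\}$, if $D$ has an element to the right of $K$.
\end{itemize}
Then $\F[D,K]$-\Comp{} reduces to $\F$-\Comp{} in polynomial time.
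\end{lemma}

\begin{proof}
Let $\tau$ be a partial sign mapping of rank $\ell-1$ on~$E$. Add a set $B=\{b_t:t\in[m]\setminus K\}$ of new elements with
$b_1<\dots<b_a<E<b_{a+\ell+1}<\dots<b_m$. For $Y\subseteq E$ put
\begin{align*}
\sigma(B\cup Y)&=\tau(Y) &&\text{if } |Y|=\ell-1,\\
\sigma((B\setminus\{b_t\})\cup Y)&=- &&\text{if } |Y|=\ell \text{ and } t\in D,
\end{align*}
where unset tuples of $\tau$ give unset tuples of~$\sigma$. All other tuples are positive. The completions of $\sigma$ correspond bijectively to those of~$\tau$. There are three kinds of packets.

A packet $B\cup Q$ has the pattern $D\cup(a+Z)$, where $Z$ is the pattern of $Q$ in the completion of~$\tau$. It is forbidden exactly if $Z\in\F[D,K]$.

In a packet $(B\setminus\{b_t\})\cup Q$ with $t\in D$ and $Q\subseteq E$, the negative faces are those that omit one of the $\ell+1$ elements of~$Q$. The pattern is $K\cup\{a\}$ if $t\le a$ and $K\cup\{a+\ell+1\}$ otherwise, so it is allowed.

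Every other packet misses two elements of $B$ or an element $b_t$ with $t\notin D$, and has the pattern~$\emptyset$.
\end{proof}

\begin{corollary}
\label{cor:lift}
Let $\mathcal H$ be a hard family of rank $\ell-1$ that allows~$\emptyset$. Suppose that $\F$ allows $\emptyset$ and an interval $[a,b]$ with $b-a\ge\ell$. If $\F[D,[a+1,a+\ell]]=\mathcal H$ for some $D\subseteq[a]$, or $\F[D,[b-\ell,b-1]]=\mathcal H$ for some $D\subseteq[b,m]$, then $\F$ is hard.
\end{corollary}

\begin{proof}
In the first case let $\F'=\F[D,[a+1,b]]$. Then $\F'[\emptyset,[\ell]]=\mathcal H$, and in particular $\F'$ allows~$\emptyset$. Lemma~\ref{lem:lift} shows first that $\F'$ is hard and then that $\F$ is hard. In the second case use $\F'=\F[D,[a,b-1]]$ and its last $\ell$ positions.
\end{proof}

Two explicit bounds follow from \cite[Theorem~3.1]{BSS24}; they are not needed later. That theorem gives $41$ hard families of rank~$3$, all of which allow~$\emptyset$. By Lemma~\ref{lem:lift}, a family $\F$ of rank $4$ is hard if $\F[\emptyset,[4]]$ is one of them. This gives $41\cdot2^{16}$ hard families of rank~$4$, and at least $671\,744$ up to reversal and exchange of signs.

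Next let $r\ge26$, and let $\mathcal H$ be one of the $41$ families. There are ten intervals $[a,b]\subseteq[20,27]$ with $b-a\ge4$, and they involve four values of~$a$. For each value, the probability that no $D\subseteq[20]$ gives the restriction $\mathcal H$ is $(1-2^{-16})^{2^{20}}\le e^{-16}$. So the probability in~\eqref{eq:goal} is at most $2^{-11}+4e^{-16}$, and more than $74.9\%$ of the families of rank $r$ are hard.

\subsection{Random families}

The two \emph{sides} of an interval $K$ are the set of positions to its left and the set of positions to its right. Call $\F$ \emph{rich} if, for every interval $K$ of size $8$, every side of $K$ with at least $\sqrt m$ elements has a subset $D$ with $\F[D,K]=\Seed$. For fixed $K$ the events $\F[D,K]=\Seed$ are independent and have probability $2^{-256}$. Hence
\begin{equation}
\label{eq:rich}
\Pr[\,\F\text{ is not rich}\,]\le 2m\exp\bigl(-2^{\sqrt m-256}\bigr).
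\end{equation}
A long interval $[a,b]$ is \emph{wide} if $a$ and $m+1-b$ are both less than $\sqrt m$, and \emph{ordinary} otherwise. At most $8m$ intervals are short and at most $m$ are wide. Lemma~\ref{lem:seed} and Corollary~\ref{cor:lift} give the following.

\begin{claim}
\label{cl:ordinary}
A rich family that allows $\emptyset$ and an ordinary interval is hard.
\end{claim}

\begin{claim}
\label{cl:long}
The probability that $\F$ allows $\emptyset$ and a long interval but is not hard is $o(2^{-N})$.
\end{claim}

\begin{proof}
For a wide interval $J$, let $\F^J$ be obtained from $\F[\emptyset,J]$ by exchanging the signs. It is a uniformly random family on $m'=|J|\ge m-2\sqrt m$ positions. By~\eqref{eq:rich}, $\F$ and all $\F^J$ are rich except with probability $o(2^{-N})$. Assume that they are rich and that $\F$ is as in the claim.

By Claim~\ref{cl:ordinary}, all of the at least $N-9m$ ordinary intervals are forbidden. So some wide interval $J$ is allowed, which means that $\F^J$ allows~$\emptyset$. By Lemma~\ref{lem:lift}, $\F^J$ is not hard, so it forbids all of its own ordinary intervals. At least $\binom{m'+1}{2}-11m'\ge m^2/4$ of these contain neither the first nor the last position. They correspond to forbidden patterns $J\setminus J'$ of $\F$ that are not intervals. A union bound over $J$ bounds the probability by $m\,2^{-(N-9m)-m^2/4}=o(2^{-N})$.
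\end{proof}

\section{Proof of Theorem~\ref{thm:count} for the other families}
\label{sec:short}

A short interval has no room for~$\Seed$. With three allowed intervals, however, a negative tuple can contain two runs of consecutive elements that slide independently along the ground set. The positions of the two runs will be the coordinates of a grid.

\subsection{The grid gadget}

Let $J_0<J_1<J_2$ be intervals. For $\nu\in\{1,2\}$ put $s_\nu=\max J_{\nu-1}$, $t_\nu=\min J_\nu$, $k_\nu=t_\nu-s_\nu$, and
\[
G_\nu=\{s_\nu+d : d\text{ even},\ 2\le d\le k_\nu-2\}.
\]
Let $D_1\subseteq G_1$ contain three distinct positions $\alpha,\beta,\gamma$, and let $D_2\subseteq G_2$ contain a position~$\delta$. Put
\[
R=J_0\cup D_1\cup J_1,\qquad C=J_1\cup D_2\cup J_2 .
\]
We call $(D_1,D_2)$ a \emph{grid pair} for $\F$ if the following conditions hold.
\begin{enumerate}
\item[(G1)] A pattern $W$ with $D_1\setminus\{\alpha,\beta,\gamma\}\subseteq W\subseteq R$ is allowed exactly if it has a constant sign $\xi$ on $J_0\cup J_1$ and obeys two rules: if $\alpha$ and $\gamma$ are positive then $\xi=+$, and if $\beta$ and $\gamma$ are positive then $\xi=-$.
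\item[(G2)] A pattern $W$ with $D_2\setminus\{\delta\}\subseteq W\subseteq C$ is allowed exactly if it is constant on $J_1$, is constant on $J_2$, and obeys one rule: if $J_1$ is positive then $J_2$ or $\delta$ is positive.
\item[(G3)] The four patterns $(R\cup C)\setminus Z$ with $Z\subseteq\{\gamma,\delta\}$ are allowed.
\end{enumerate}
In particular, $R$, $R\setminus\{\gamma\}$, $C$ and $C\setminus\{\delta\}$ are then allowed.

\begin{lemma}[The Grid Lemma]
\label{lem:grid}
If $\F$ allows $\emptyset,J_0,J_1,J_2$ and has a grid pair, then $\F$ is hard.
\end{lemma}

All patterns in the hypothesis lie in $K=[\min J_0,\max J_2]$. By Lemma~\ref{lem:lift} we may pass to $\F[\emptyset,K]$ and assume that $J_0=[1,s_1]$, $J_1=[t_1,s_2]$ and $J_2=[t_2,m]$.

Let $\phi$ be a 3SAT formula with clauses $c_1,\dots,c_\mu$ and variables $v_1,\dots,v_n$. The ground set consists of five parts
\[
B_0<E_1<B_1<E_2<B_2,\qquad |B_i|=|J_i|-1,\quad |E_1|=\mu+k_1,\quad |E_2|=n+k_2 .
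\]
Let $B=B_0\cup B_1\cup B_2$. We make the following definitions separately for $\nu=1$ and $\nu=2$. Label the elements of a $(k_\nu+1)$-set $Q$ by $s_\nu,\dots,t_\nu$ in increasing order, and write $Q(t)$ for $Q$ without the element labelled~$t$. A \emph{block} is a set of $k_\nu+1$ consecutive elements of~$E_\nu$. From left to right, the blocks are $Q^1_1,\dots,Q^1_\mu$ and $Q^2_1,\dots,Q^2_n$. A \emph{cell} is a set $Q^\nu_i(t)$ with $t\in D_\nu\cup\{s_\nu,t_\nu\}$. The only coincidences among the sets $Q^\nu_i(t)$ with $s_\nu\le t\le t_\nu$ are
\[
Q^\nu_i(s_\nu)=Q^\nu_{i+1}(t_\nu).
\]

\begin{claim}
\label{cl:cells}
If a $(k_\nu+1)$-set $Q$ is not a block, then $Q(t)$ is a cell for at most one $t$, and this $t$ is $s_\nu$ or~$t_\nu$.
\end{claim}

\begin{proof}
If $Q(t)$ is a cell with $s_\nu<t<t_\nu$, then $\min Q$ and $\max Q$ lie in a common block, and $Q$ equals this block. Suppose that $Q(s_\nu)$ and $Q(t_\nu)$ are both cells. Then $Q\subseteq E_\nu$. As $Q$ is not a block, it skips an element of $E_\nu$ right after its $h$-th element, for some $1\le h\le k_\nu$. A cell can skip an element only after its $d$-th element with $d$ even and $2\le d\le k_\nu-2$. If $h=1$, then $Q(t_\nu)$ violates this. If $h=k_\nu$, then $Q(s_\nu)$ does. Otherwise the two cells skip after $h$ and $h-1$ elements, respectively, and one of these numbers is odd.
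\end{proof}

We define a partial matrix $M(A_1,A_2)$, indexed by $k_1$-sets $A_1$ and $k_2$-sets~$A_2$. An entry is $+$ unless both indices are cells. If both are cells, the entry is $-$, apart from the following entries for $i\in[\mu]$ and $j\in[n]$.
\begin{itemize}
\item The entries $\xi_{i,j}=M(Q^1_i(s_1),Q^2_j(\delta))$ and $\xi_{i-1,j}=M(Q^1_i(t_1),Q^2_j(\delta))$ are unset.
\item The entries $\eta_{i,j}=M(Q^1_i(\gamma),Q^2_j(s_2))$ and $\eta_{i,j-1}=M(Q^1_i(\gamma),Q^2_j(t_2))$ are unset, except that $\eta_{i,0}=-$ and $\eta_{i,n}=+$.
\item The entry $\zeta_{i,j}=M(Q^1_i(\gamma),Q^2_j(\delta))$ is unset if $v_j$ or $\neg v_j$ is a literal of $c_i$, and is $-$ otherwise.
\item The entry $M(Q^1_i(\alpha),Q^2_j(\delta))$ is $+$ exactly if $v_j$ is a literal of $c_i$, and $M(Q^1_i(\beta),Q^2_j(\delta))$ is $+$ exactly if $\neg v_j$ is a literal of~$c_i$.
\end{itemize}
The entries $\xi$ carry the value of a variable from clause to clause. The entries $\eta$ record whether a clause has been satisfied so far. The instance is
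\[
\sigma_\phi(\{x_1<\dots<x_r\})=M\bigl(\{x_{s_1},\dots,x_{t_1-1}\},\{x_{s_2},\dots,x_{t_2-1}\}\bigr),
\]
which can be computed in polynomial time. For a packet $P$ let $P^\nu=\{p_{s_\nu},\dots,p_{t_\nu}\}$. The face of $P$ at position $t$ gets the value
\begin{equation}
\label{eq:faces}
\begin{cases}
M(P^1(s_1),P^2(s_2)) & \text{if } t\in J_0,\\
M(P^1(t),P^2(s_2)) & \text{if } s_1<t<t_1,\\
M(P^1(t_1),P^2(s_2)) & \text{if } t\in J_1,\\
M(P^1(t_1),P^2(t)) & \text{if } s_2<t<t_2,\\
M(P^1(t_1),P^2(t_2)) & \text{if } t\in J_2.
\end{cases}
\end{equation}

\begin{claim}
If $\sigma_\phi$ has an $\F$-avoiding completion, then $\phi$ is satisfiable.
\end{claim}

\begin{proof}
A completion may give different signs to tuples that belong to the same unset entry. For cells $A_1,A_2$ we therefore read the value of $M(A_1,A_2)$ from the particular tuple $B\cup A_1\cup A_2$.

Consider $P=B\cup Q^1_i\cup Q^2_j(\delta)$. Here $P^1=Q^1_i$ and $P^2(s_2)=Q^2_j(\delta)$. Since $p_{s_2}\notin E_2$, all faces at positions $t>s_2$ are positive. By~\eqref{eq:faces}, the pattern is one of those in~(G1). Its signs at $s_1,t_1,\gamma$ are $\xi_{i,j},\xi_{i-1,j},\zeta_{i,j}$. Hence $\xi_{0,j}=\dots=\xi_{\mu,j}$, and we assign this value to~$v_j$. If $\zeta_{i,j}=+$, then $c_i$ contains $v_j$ or $\neg v_j$, and by (G1) this literal is true.

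Now consider $P=B\cup Q^1_i(\gamma)\cup Q^2_j$. Here $P^1(t_1)=Q^1_i(\gamma)$ and $P^2=Q^2_j$. Since $p_{t_1}\notin E_1$, all faces at positions $t<t_1$ are positive, and the pattern is one of those in~(G2). Its signs at $s_2,t_2,\delta$ are $\eta_{i,j},\eta_{i,j-1},\zeta_{i,j}$. For every $i$ there is a $j$ with $\eta_{i,j-1}=-$ and $\eta_{i,j}=+$. Then (G2) gives $\zeta_{i,j}=+$, so $c_i$ is satisfied.
\end{proof}

\begin{claim}
If $\phi$ is satisfiable, then $\sigma_\phi$ has an $\F$-avoiding completion.
\end{claim}

\begin{proof}
Fix a satisfying assignment. Let $\xi_{i,j}$ be the value of~$v_j$. Let $\zeta_{i,j}=+$ exactly if $c_i$ has a true literal in $v_j$, and let $\eta_{i,j}=+$ exactly if $\zeta_{i,j'}=+$ for some $j'\le j$. This completes $M$ and hence~$\sigma_\phi$. We check every packet $P$, using \eqref{eq:faces} and Claim~\ref{cl:cells}.

\emph{Both $P^1$ and $P^2$ are blocks.} The only exceptional entries that occur are an entry $\eta$ at position $\gamma$ and an entry $\xi$ at position~$\delta$. The pattern is allowed by~(G3).

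\emph{Only $P^1$ is a block.} If $P^2(s_2)$ is not a cell, the pattern is $\emptyset$ or~$J_2$. Otherwise all faces at positions $t>s_2$ are positive. If $P^2(s_2)=Q^2_j(\delta)$ for some $j$, the rules of (G1) hold by the choice of $\xi$ and~$\zeta$. For any other cell the pattern is $R$ or $R\setminus\{\gamma\}$.

\emph{Only $P^2$ is a block.} If $P^1(t_1)$ is not a cell, the pattern is $\emptyset$ or~$J_0$. Otherwise all faces at positions $t<t_1$ are positive. If $P^1(t_1)=Q^1_i(\gamma)$ for some $i$, the rule of (G2) holds by the choice of~$\eta$. For any other cell the pattern is $C$ or $C\setminus\{\delta\}$.

\emph{Neither is a block.} The pattern is a union of some of $J_0,J_1,J_2$. If two of them occurred, then $P^\nu(s_\nu)$ and $P^\nu(t_\nu)$ would both be cells for some~$\nu$. So the pattern is $\emptyset$, $J_0$, $J_1$ or~$J_2$.
\end{proof}

This proves Lemma~\ref{lem:grid}.

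\subsection{Counting the exceptions}

Let $\mathcal J$ be a set of short intervals. Its \emph{spread} $g$ is the maximum of $\min(k_1,k_2)$ over all $J_0<J_1<J_2$ in $\mathcal J$, and $g=0$ if there is no such triple. We condition on the event that $\emptyset$ is allowed and that $\mathcal J$ is the set of allowed intervals. This event has probability $2^{-N-1}$, and all other patterns remain independent and uniform.

Suppose that $g\ge12$, and take a triple that attains the spread. Then $|G_\nu|\ge\lfloor g/2\rfloor-1\ge5$. Fix five positions in $G_1$, three of which serve as $\alpha,\beta,\gamma$, and five positions in $G_2$, one of which serves as~$\delta$. Choose $2^{\lfloor g/2\rfloor-6}$ pairs $(D_1,D_2)$ that contain the fixed positions, with pairwise different first components and pairwise different second components.

For each pair, (G1)--(G3) prescribe the status of at most $2^{19}+2^{17}+4\le2^{20}$ patterns. None of these is empty or an interval, since each contains two positions of some $G_\nu$ and omits their neighbors. The patterns of (G1) meet $G_1$ but not $G_2$, those of (G2) meet $G_2$ but not $G_1$, and those of (G3) meet both. A pattern that meets $G_\nu$ determines~$D_\nu$. Thus no pattern is prescribed twice, and the chosen pairs are grid pairs independently, each with probability at least $\kappa=2^{-2^{20}}$. By Lemma~\ref{lem:grid}, the conditional probability that $\F$ is not hard is at most
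\[
f(g)=\exp\bigl(-\kappa\,2^{\lfloor g/2\rfloor-6}\bigr).
\]
For $g<12$ we put $f(g)=1$.

If $\mathcal J$ has spread $g$, then the left endpoints of its members are covered by two sets of $g+8$ consecutive integers that start in~$[m]$. Otherwise a greedy choice would give three left endpoints with successive differences at least $g+8$, and the spread would be at least $g+1$. At most $8$ short intervals start at each position, so at most $m^2\,2^{16(g+8)}$ sets $\mathcal J$ have spread~$g$. Together with Claim~\ref{cl:long}, the probability in~\eqref{eq:goal} is at most
\[
o(2^{-N})+2^{-N-1}\,m^2\sum_{g\ge0}2^{16(g+8)}f(g).
\]
The series converges and does not depend on~$m$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:count}(a).\qed

\section{Proof of Theorem~\ref{thm:hitting}}
\label{sec:hitting}

We first show that a negative tuple can have large gaps only at positions that lie in allowed intervals. For a tuple $X=\{x_1<\dots<x_r\}\subseteq[n]$ put $x_0=0$ and $x_m=n+1$. For $t\in[m]$, the \emph{$t$-th gap} of $X$ is $x_t-x_{t-1}$.

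\begin{lemma}[The Gap Lemma]
\label{lem:gap}
For every $r$ there is an integer $\rho$ with the following property. If an $\F$-avoiding sign mapping on $[n]$ has a negative tuple whose $t$-th gap exceeds $\rho$, then $t$ lies in an allowed interval.
\end{lemma}

\begin{proof}
Let $X$ be the tuple. We apply Ramsey's theorem once for each proper subset of~$X$. If $\rho$ is large enough, this gives a set $H$ of $m$ elements strictly between $x_{t-1}$ and $x_t$ such that, for every $S\subseteq X$, all tuples $S\cup Y$ with $Y\subseteq H$ have the same sign~$\chi(S)$. Since $\chi(X)=-$, there is an inclusion-minimal $S$ with $\chi(S)=-$.

Take $Y\subseteq H$ with $|Y|=m-|S|$. The negative faces of the packet $S\cup Y$ are exactly those that omit an element of~$Y$. So the positions of $Y$ form an allowed interval. At most $t-1$ elements of $S$ precede $Y$ and at most $m-t$ follow it, so this interval contains~$t$.
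\end{proof}

The $m$ gaps of a tuple add up to $n+1$. Hence, if no interval is allowed and $n\ge m\rho$, there is no negative tuple. This proves the statement for $i<T$.

For the second statement, generate the order by giving the nonempty patterns independent uniform \emph{birth times} in $[0,1]$. Let $\F(\theta)$ consist of the patterns born after time $\theta$, and put $\varepsilon=m^{-3}$.

\emph{Times up to $1-\varepsilon$.} With probability at least $1-N\varepsilon-9m/N=1-O(1/m)$, the first interval is born after time $\varepsilon$ and is ordinary. Fix $K=[a+1,a+8]$ and a side of $K$ with at least $\sqrt m$ elements. For a nonempty subset $D$ of this side, consider the event that $D\cup(a+[4,8])$ is born after $1-\varepsilon$ and the other $255$ patterns $D\cup Z$ with $Z\subseteq K$ are born before~$\varepsilon$. These events are independent and have probability~$\varepsilon^{256}$. So, with probability at least
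\[
1-2m\exp\bigl(-m^{-768}(2^{\sqrt m}-1)\bigr)=1-O(1/m),
\]
the family $\F(\theta)$ is rich for all $\theta\in[\varepsilon,1-\varepsilon]$ simultaneously. By Claim~\ref{cl:ordinary}, it is hard from the birth of the first interval until time $1-\varepsilon$.

\emph{Times after $1-\varepsilon$.} The last pattern $W$ is uniform among the nonempty patterns. Consider $\lfloor m/8\rfloor$ disjoint intervals of size~$8$. Except with probability $2^{-\Omega(m)}$, the pattern $W$ is not an interval and one of these intervals $K=[a+1,a+8]$ satisfies $W\cap K=a+[4,8]$. Take the first such $K$ and put $D=W\setminus K$.

Consider the other $255$ patterns $D\cup Z$ with $Z\subseteq K$ and the at most two intervals required by Lemma~\ref{lem:lift}. All of them differ from $W$, and $\emptyset$ is allowed from the start. Conditioned on $W$ being last and being born at time $\theta_W$, every other birth time is uniform in $[0,\theta_W]$. So all these patterns are allowed by time $1-\varepsilon$, except with probability at most $257\varepsilon$. In that case $\F(\theta)[D,K]=\Seed$ for $1-\varepsilon\le\theta<\theta_W$, and $\F(\theta)$ is hard by Lemmas~\ref{lem:seed} and~\ref{lem:lift}.\qed

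\section{Proofs of Theorems~\ref{thm:easy} and~\ref{thm:gadgets}}
\label{sec:easy}

\subsection{An algorithm for two intervals}

Let $\F$, $s$ and $t$ be as in Theorem~\ref{thm:easy}. Call a tuple a \emph{candidate} if all of its gaps other than the $s$-th and the $t$-th are at most~$\rho$. By Lemma~\ref{lem:gap}, only candidates can be negative in an avoiding completion. We reject the input if any other tuple is negative, and otherwise give all other tuples the sign~$+$.

The \emph{level} of a candidate $X$ is~$x_s$. A candidate is determined by its level and its $m-2$ bounded gaps. Indeed, these gaps determine $x_1,\dots,x_{s-1}$ from $x_0$, then $x_{s+1},\dots,x_{t-1}$ from $x_s$, and $x_t,\dots,x_r$ from~$x_m$. So each level contains at most $\rho^{m-2}$ candidates.

Let $X$ and $X'$ be candidates in a common packet~$P$. The $j$-th element of a face of $P$ is $p_j$ or $p_{j+1}$. Since $s+1\notin\{s,t\}$, we get
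\[
x'_s\le p_{s+1}\le x_{s+1}\le x_s+\rho .
\]
Thus the candidates of any packet lie in $\rho+1$ consecutive levels.

We process the levels from left to right. We store all assignments to the candidates of the last $\rho+1$ levels that extend to the earlier levels, respect the input, and violate no packet checked so far. A packet is checked when the highest level of its candidates is reached, and packets without candidates are checked at the start. The number of stored assignments is bounded in terms of $r$, and there are at most $n^m$ packets. The input is completable exactly if some assignment survives the last level. This proves Theorem~\ref{thm:easy}.\qed

\subsection{Gadgets for an easy family}

The family of Theorem~\ref{thm:gadgets} is easy by Theorem~\ref{thm:easy}. A pattern with three consecutive signs ${-}{+}{-}$ is not an interval, so it is allowed unless it is alternating.

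\emph{Propagator gadgets.} On the ground set $[r+1]$, the tuples $X_2$ and $X_1$ are the faces at positions $1$ and~$m$. Set the other faces according to one of the two alternating patterns. Since $m$ is odd, one choice excludes exactly $X_1=X_2=-$, and the other excludes exactly $X_1=X_2=+$.

\emph{Clause gadget.} On the ground set $[r+2]$, write $\langle i,j\rangle=\langle j,i\rangle$ for the tuple that omits $i$ and~$j$. The packet that omits $i$ has the faces $\langle i,j\rangle$, $j\ne i$, in the order of~$j$. We leave
\[
X_1=\langle r+1,r+2\rangle,\quad X_2=\langle1,r+2\rangle,\quad X_3=\langle1,2\rangle,\quad Y=\langle1,r+1\rangle
\]
unset and assign the other signs as follows:
\begin{itemize}
\item for $3\le j\le r$, the tuple $\langle1,j\rangle$ is negative exactly if $j$ is even;
\item for $2\le j\le r$, the tuple $\langle j,r+1\rangle$ is negative exactly if $j$ is odd;
\item for distinct $i,j\notin\{1,r+1\}$, the tuple $\langle i,j\rangle$ is positive exactly if $3$ divides $i+j$.
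\end{itemize}
Let $i\notin\{1,r+1\}$. Since $r\ge12$, the set $[2,r]\setminus\{i\}$ contains five consecutive integers. So the packet that omits $i$ has the consecutive signs ${-}{+}{-}$ and also ${-}{-}$, and it is allowed in every completion.

The two remaining packets contain ${-}{+}{-}$ as well. The packet that omits $1$ is alternating exactly if $X_2=X_3=-$ and $Y=+$. The packet that omits $r+1$ is alternating exactly if $X_1=Y=-$. Hence a valid sign for $Y$ exists exactly if one of $X_1,X_2,X_3$ is positive. This proves Theorem~\ref{thm:gadgets}.\qed

\section{Conclusion}

For patterns on $r+1$ elements and large $r$, Ramsey's theorem accounts for almost all families that are not hard. The number of remaining exceptions is determined by the intervals, because two short intervals give a negative tuple one run that can slide, while three give it two.

Our constants are large, and the results do not classify the families of any fixed rank. Assuming \PneNP, it would be interesting to know whether the error term in Theorem~\ref{thm:count} is asymptotic to a constant multiple of $r^2\,2^{-N}$. We also leave open how the count changes for patterns on more than $r+1$ elements, such as those that define CC-systems and matroids.

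\end{document}
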